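\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\err}{\mathrm{err}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\sd}{\mathbin{\triangle}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Learning from a Clustered Sample:\\ The Sample Complexity of Every Class of Clusterings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expert clusters a random sample, and a learner must select, from a given class, a clustering of the whole domain that is nearly as close as possible to the expert's. We determine the distribution-free sample complexity of this task for every class, up to logarithmic factors. For small $\epsilon$ it is
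\[
\widetilde\Theta\left(\frac{d+\min\{k,\,t/\epsilon\}}{\epsilon^2}\right),
\]
where $d$ is the VC-dimension of the same-cluster relations, $k$ is the number of clusters, which may be infinite, and $t$ is the largest number of clusters in which two members of the class differ. Every nontrivial class is therefore learnable at rate $\epsilon^{-2}$, learnable at rate $\epsilon^{-3}$, or not learnable. Empirical risk minimization is always nearly optimal, even when empirical errors do not converge uniformly. The class may be induced by arbitrary representations or distance functions, and no stability assumption is needed. We also characterize uniform convergence and realizable learnability, and show that both differ from agnostic learnability.
\end{abstract}

\section{INTRODUCTION}

A data set can be clustered in many reasonable ways, and only the person who will use the result knows which one is wanted. \citet{ashtiani2015}, developing a suggestion of Blum, formalized a simple way of asking her. She partitions a random sample by hand. The learner then selects, from a fixed class of representations, one whose $k$-means clustering of the whole data set is close to the partition she has in mind. Clusters have no names, so closeness is measured after the clusters of the two partitions have been matched in the best possible way.

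This matching makes the problem different from classification. Consider a company that groups millions of customer records into households, and that has to choose between two similarity measures. How many records must be grouped by hand in order to make a choice that is within $\epsilon$ of the better one? For two classifiers, $O(1/\epsilon^2)$ examples always suffice. For two clusterings, we will see that the answer can be about $1/\epsilon^2$, can be about $1/\epsilon^3$, or can grow with the data set.

Ashtiani and Ben-David sought a notion of capacity that does for this problem what the VC-dimension does for classification. The VC-dimension tells us, for each individual class, whether it can be learned and how many examples it needs. This paper gives such a characterization for classes of clusterings.

\subsection{Previous Work}

The closest work is that of \citet{ashtiani2015}. For $k$-means under a class $\mathcal F$ of mappings, they give the upper bound $\widetilde O((k+\mathrm{Pdim}(\mathcal F))/\epsilon^2)$ under uniform sampling. They assume that, for each mapping, all nearly optimal $k$-means solutions are close to each other. They give no lower bound, and they leave open the case of general distance functions. Other forms of supervision have been analyzed since, including same-cluster queries \citep{ashtiani2016} and samples of whole problem instances \citep{balcan2017}.

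Multiclass classification is by now well understood \citep{natarajan1989,daniely2015,brukhim2022,pabbaraju2026}. A class of clusterings becomes a class of classifiers if we name the clusters in all possible ways. This gives upper bounds that grow linearly with the number of clusters. It gives no lower bounds, because a classifier has to learn the names and a clustering does not.

\citet{coregliano2024} characterize the learnability of graphs and other relational structures from induced substructures. Their losses are averages over tuples of bounded size, and for bounded losses of that form every finite class is learnable. Under the matching loss, a class of two clusterings can be unlearnable. We also find that realizable learnability does not imply agnostic learnability, although it does in many other models \citep{hopkins2022}. Learning without uniform convergence is known to occur in other problems \citep{shalev2010,daniely2015}.

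Our lower bounds use priors with matching moments, in the form developed by \citet{lepski1999} and \citet{cai2011}. Related methods give nearly linear lower bounds for estimating properties of discrete distributions \citep{valiant2011}. From the theory of the assignment problem we borrow the substitutes inequality of \citet{shapley1962} and the use of dual prices \citep{shapley1971}.

\subsection{Contributions}

Our main contribution is the formula in the abstract (Theorem~\ref{thm:main}). The upper bound holds for all $\epsilon$, and the lower bound for $\epsilon\le c/\log t$, where $c$ is an absolute constant. Both hold for each individual class. A class is learnable if and only if $d$ and $t$ are finite. In particular, however simple a class of representations is, the learner pays for every cluster that the choice of representation can change.

The formula shows that the learner also pays for clusters that never change. Suppose that the only question is whether to merge two given clusters, in a clustering that has many others. Answering it takes $\widetilde\Theta(\epsilon^{-3})$ examples. The reason is that a local change can shift the optimal matching along a path of length about $1/\epsilon$, and statistical errors accumulate along the path. To prove the lower bound for an arbitrary class, we attach such paths to two members of the class that are as far apart as possible. Their extremality prevents other members from cutting the paths.

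The second contribution concerns the equivalences in the fundamental theorem of statistical learning. For clusterings, uniform convergence, agnostic learnability and realizable learnability are three different properties. We give a combinatorial characterization of each (Theorem~\ref{thm:three}).

Section~\ref{sec:setting} describes the model. Section~\ref{sec:analysis} defines the parameters, analyzes empirical risk minimization, proves the lower bounds and combines them. Section~\ref{sec:conc} lists open problems. Two auxiliary lemmas are proved in the appendix.

\section{PROBLEM SETTING}
\label{sec:setting}

\subsection{Preliminaries}

Let $X$ be a finite or countable domain. A \emph{clustering} $h$ is a partition of $X$ into any number of nonempty clusters. We regard $h$ as the set of its clusters. Thus $h\cap h'$ consists of the clusters that $h$ and $h'$ share, and the symmetric difference $h\sd h'$ consists of all their other clusters. We write $h(x)$ for the cluster containing $x$, and $h|_W$ for the partition induced on $W\subseteq X$.

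Let $w$ be a finitely supported nonnegative function on $X\times\mathbb N$. We call the second coordinate a \emph{label}, and put $w(A,y)=\sum_{x\in A}w(x,y)$. For a family $R$ of subsets of $X$, define
\[
V_w(R)=\max_\sigma\sum_{A}w(A,\sigma(A)).
\]
Here $\sigma$ ranges over \emph{matchings}, that is, injective partial maps from $R$ to labels, and the sum is over the matched sets. When $R$ is a clustering $h$, we say that $x$ \emph{receives} the label $\sigma(h(x))$ and \emph{collects} its weight on that label. Points of unmatched clusters collect nothing.

A \emph{target} is a finitely supported distribution $P$ on $X\times\mathbb N$, in which the label indicates the expert's cluster. One may think of a data set in which several objects can have the same description $x$. The error of a clustering is
\[
\err_P(h)=1-V_P(h).
\]
If $P$ is uniform over a finite $X$ and labels it according to a clustering $C^*$, then $2\,\err_P(h)$ is the distance $\Delta_X(C^*,h)$ of \citet{ashtiani2015}.

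Logarithms are natural. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, which may change between occurrences.

\subsection{Formal Problem Statement}

Let $\HH$ be a class of at least two clusterings of $X$. In representation learning, $\HH$ consists of the clusterings that a fixed algorithm, such as $k$-means, produces on $X$ under the available mappings or distance functions. Selecting a representation amounts to selecting a member of $\HH$.

A sample $S$ consists of $m$ independent draws $(x_i,y_i)$ from $P$. The learner sees $x_1,\dots,x_m$ and is told which of the labels $y_i$ are equal. It may be randomized, and it outputs some $g\in\HH$.

\begin{definition}[Sample Complexity]
The sample complexity $m_\HH(\epsilon,\delta)$ is the least $m$ for which some learner guarantees, for every target $P$, that with probability at least $1-\delta$,
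\[
\err_P(g)\le\min_{h\in\HH}\err_P(h)+\epsilon .
\]
The class is (agnostically) \emph{learnable} if $m_\HH(\epsilon,\delta)$ is finite for all $\epsilon,\delta\in(0,1)$. It is \emph{realizably learnable} if the same holds when only targets with $\min_{h\in\HH}\err_P(h)=0$ are allowed.
\end{definition}

This is the distribution-free form of the model of \citet{ashtiani2015}. Our upper bounds apply in particular to uniform sampling from a data set. As in VC theory, our lower bounds keep the class fixed and choose the distribution. They hold even if the learner knows the marginal of $P$ on $X$.

\section{ANALYSIS AND RESULTS}
\label{sec:analysis}

\subsection{Notions of Capacity}

\begin{definition}
We associate with $\HH$ the following parameters, each of which may be infinite.
\begin{itemize}
\item The \emph{number of clusters} is $k=\sup_{h\in\HH}|h|$.
\item The \emph{pair dimension} $d$ is the VC-dimension of the sets $\{(x,x'):h(x)=h(x')\}$, for $h\in\HH$.
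\item The \emph{diameter} is $t=\sup_{h,h'\in\HH}|h\sd h'|$.
\item The \emph{split number} $s$ is the supremum of the $r$ for which some $2r$ points are partitioned into $r$ pairs by one member of $\HH$, and into singletons by another.
\end{itemize}
\end{definition}

We have $d\ge1$ and $3\le 3s\le t\le 2k$. The split number is needed only for realizable learning. By Sauer's lemma,
\begin{equation}\label{eq:sauer}
\HH\text{ induces at most }(n^2+1)^d\text{ partitions on any $n$ points.}
\end{equation}

\subsection{Empirical Risk Minimization}

We identify $S$ with its empirical distribution. An \emph{ERM learner} outputs a minimizer of $\err_S$ over $\HH$, which does not require the names of the labels. For representations, this is the TERM learner of \citet{ashtiani2015}.

When there are many clusters, $\err_S(h)$ can be far below $\err_P(h)$. We will show that this bias is almost the same for all $h\in\HH$. We start with families of few clusters, where the bias is small.

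\begin{lemma}\label{lem:uc}
Let $K\ge1$ be an integer, and let $m\ge C\big((d+K)\log(d+K)+\log(1/\delta)\big)/\epsilon^2$. With probability at least $1-\delta$, we have $|V_P(R)-V_S(R)|\le\epsilon$ for all $h\in\HH$ and all $R\subseteq h$ with $|R|\le K$.
\end{lemma}

\begin{proof}
Both values are maxima of the probabilities of the sets $\bigcup_{A}A\times\{\sigma(A)\}$. The trace of such a set on $n$ labeled points is determined by the partition that $h$ induces on them, together with one representative point for each of at most $K$ nonempty pieces. By \eqref{eq:sauer}, there are at most $(n^2+1)^d(n+1)^K$ traces. These sets therefore have VC-dimension $O((d+K)\log(d+K))$. For a family of VC-dimension $v$, a sample of size $C(v+\log(1/\delta))/\epsilon^2$ estimates all probabilities within $\epsilon$, with probability at least $1-\delta$ \citep[Chapter 4]{anthony1999}.
\end{proof}

The next lemma says that light clusters, however numerous, have little effect on the value of any one additional cluster.

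\begin{lemma}\label{lem:light}
Call a set $A$ \emph{light} if $\sum_y w(A,y)\le\tau$. For families $R$ and $\LL$ with no common member, where all members of $\LL$ are light, let
\[
G_w(R,\LL)=V_w(R\cup\LL)-V_w(R).
\]
Adding a new set to $R$, or a new light set to $\LL$, changes $G_w$ by at most $\tau$.
\end{lemma}

\begin{proof}
The claim about $\LL$ is immediate. Let $A\notin R\cup\LL$ and $R'=R\cup\{A\}$.

Take optimal matchings $M_1$ for $R'$ and $M_2$ for $R\cup\LL$. Since $A$ has no $M_2$-edge, its component in $M_1\cup M_2$ is an alternating path starting at $A$. Members of $\LL$ have no $M_1$-edge, so such a member can occur only as the last vertex of the path. If it does, delete the last edge from $M_2$, losing at most $\tau$. Now exchange the two matchings along the path. The result is a matching for $R$ and a matching for $R'\cup\LL$. Hence
\[
V_w(R)+V_w(R'\cup\LL)\ge V_w(R')+V_w(R\cup\LL)-\tau,
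\]
which says that $G_w(R',\LL)\ge G_w(R,\LL)-\tau$.

The other direction is Shapley's inequality. Take $M_1$ optimal for $R'\cup\LL$ and $M_2$ optimal for $R$. The path from $A$ enters each later set by an $M_2$-edge, so it avoids $\LL$. Exchanging along it gives matchings for $R\cup\LL$ and for $R'$. Hence $G_w(R',\LL)\le G_w(R,\LL)$.
\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $d$ and $t$ be finite, let $\epsilon,\delta\in(0,1)$, and put $\Gamma=d+\min\{k,t/\epsilon\}$. If $m\ge C(\Gamma\log\Gamma+\log(1/\delta))/\epsilon^2$, then every ERM learner has excess error at most $\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
If $k\le t/\epsilon$, apply Lemma~\ref{lem:uc} with $K=k$ and accuracy $\epsilon/2$.

Otherwise, fix $h_0\in\HH$ and let $\tau=\epsilon/(8t)$. Let $\LL$ consist of the clusters of $h_0$ that have mass at most $\tau$ under both $P$ and $S$. Every $h\in\HH$ satisfies $|h\setminus\LL|\le t+2/\tau\le17t/\epsilon$. Lemma~\ref{lem:uc} is uniform over subfamilies, so it applies although $\LL$ depends on $S$. With probability at least $1-\delta$, it gives
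\[
|V_P(h\setminus\LL)-V_S(h\setminus\LL)|\le\epsilon/4\qquad\text{for all }h\in\HH.
\]
For $Q\in\{P,S\}$ we have $V_Q(h)=V_Q(h\setminus\LL)+G_Q(h\setminus\LL,h\cap\LL)$. The pair $(h\setminus\LL,h\cap\LL)$ is obtained from $(h_0\setminus\LL,\LL)$ by at most $t$ insertions and deletions. By Lemma~\ref{lem:light}, the second term is within $t\tau=\epsilon/8$ of $b_Q=G_Q(h_0\setminus\LL,\LL)$. Therefore
\[
|V_S(h)-V_P(h)-(b_S-b_P)|\le\epsilon/2\qquad\text{for all }h\in\HH.
\]
Since $b_S-b_P$ does not depend on $h$, a maximizer of $V_S$ is within $\epsilon$ of maximizing $V_P$.
\end{proof}

\subsection{Lower Bounds}

We now show that every term of this bound is necessary for every class.

\subsubsection{Preliminaries}

The confidence term is simple. Take points $x,x'$ that one member of $\HH$ joins and another separates. Give $(x,1)$ probability $1/2$, and give $(x',1)$ and $(x',2)$ probabilities $1/4+\epsilon$ and $1/4-\epsilon$, in an unknown order. The order determines whether the points should be joined, and the wrong decision costs $2\epsilon$. The standard bound for finding the bias of a coin gives
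\begin{equation}\label{eq:delta}
m_\HH(\epsilon,\delta)\ge c\,\log(1/\delta)/\epsilon^2\qquad(\epsilon\le1/8,\ \delta\le1/10).
\end{equation}

For the other terms we choose the target at random, according to a parameter $\theta$. We use the following form of Fano's inequality, in which $I$ denotes mutual information.

\begin{lemma}\label{lem:fano}
Let $g$ be the learner's output. Let $E$ be a set of pairs such that $\Pr_\theta[(g_0,\theta)\in E]\le e^{-b}$ for every fixed clustering $g_0$. Then $\Pr[(g,\theta)\in E]\le(I(\theta;g)+\log2)/b$.
\end{lemma}

\begin{proof}
Compare the joint law of $(g,\theta)$ with the product of its marginals. Data processing through the indicator of $E$ gives $I(\theta;g)\ge b\Pr[(g,\theta)\in E]-\log2$.
\end{proof}

The next statement is Lemma 1 of \citet{cai2011}, combined with Bernstein's estimate for the polynomial approximation of $|x|$, which is quoted there.

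\begin{lemma}\label{lem:priors}
For every even $L\ge2$, there are distributions $\pi_0,\pi_1$ on $[-1,1]$ with equal moments of orders $1,\dots,L$, and numbers $a\in[0,1]$ and $\gamma\ge c/L$, such that $\mathbb E_{\pi_0}|\theta|=a-\gamma$ and $\mathbb E_{\pi_1}|\theta|=a+\gamma$.
\end{lemma}

Consider a family of targets $P_\theta$, indexed by $\theta\in[-1,1]^n$. We say that it has \emph{$n$ coins with mass $q$ and bias $\lambda\le1$} if there are $n$ disjoint pairs of atoms, the $i$-th of which has probabilities $q(1\pm\lambda\theta_i)/2$, and no other probability depends on $\theta$.

\begin{lemma}\label{lem:coins}
For such a family and a sample $S$ of size $m$, the following hold.
\begin{enumerate}
\item[(i)] Under any prior, $I(\theta;S)\le m\lambda^2$.
\item[(ii)] If $mq\lambda^2\le1$, the laws of $S$ under the product priors $\pi_0^n$ and $\pi_1^n$ have total variation distance at most $n(mq\lambda^2)^{(L+1)/2}$.
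\end{enumerate}
\end{lemma}

We also need a small set of points that displays the difference between two clusterings.

\begin{lemma}\label{lem:forest}
Suppose that $0<|h\sd h'|=t<\infty$. After possibly exchanging $h$ and $h'$, there are sets $W_0\subseteq W\subseteq X$ and an integer $n\ge t/22$ such that:
\begin{enumerate}
\item[(i)] $|W|\le t$, the set $W$ meets no cluster of $h\cap h'$, and $\big|h|_W\sd h'|_W\big|=t$;
\item[(ii)] $h'|_{W_0}$ consists of singletons, while $h|_{W_0}$ has $|W_0|-n$ clusters, each with at least two points.
\end{enumerate}
If $h\sd h'$ is infinite, there are finite sets $W_0$ as in (ii) with $n$ arbitrarily large.
\end{lemma}

Lemmas~\ref{lem:coins} and~\ref{lem:forest} are proved in the appendix.

\subsubsection{The Pair Dimension}

\begin{proposition}\label{prop:d}
Suppose that $t$ is finite and that $\HH$ shatters $D$ pairs, where $D\ge Ct\log^2(2D)$. Then for $\epsilon\le1/8$ we have $m_\HH(\epsilon,1/10)\ge cD/(\epsilon^2\log D)$.
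\end{proposition}

\begin{proof}
Fix $h_0\in\HH$. For each $h\in\HH$, give the clusters of $h\setminus h_0$ distinct numbers in $\{1,\dots,t\}$. Let $f_h(x)$ be the number of $h(x)$, or $0$ if $h(x)\in h_0$. On any set, $f_h$ determines the partition induced by $h$. The functions $f_h$ thus have at least $2^D$ restrictions to the at most $2D$ endpoints of the shattered pairs.

Natarajan's lemma says that a class of functions from $p$ points to $r$ values, with Natarajan dimension $N$, has at most $p^Nr^{2N}$ members \citep[Lemma 29.4]{shalev2014}. We obtain points $x_1,\dots,x_N$, with $cD/\log D\le N\le2D$, and values $f^-(i)\ne f^+(i)$ with the following property. For every $\theta\in\{\pm1\}^N$, some $h_\theta\in\HH$ satisfies $f_{h_\theta}(x_i)=f^{\theta_i}(i)$ for all $i$.

Use the labels $1,\dots,t$, and one further label for each cluster of $h_0$. At the point $x_i$, read the value $0$ as the label of $h_0(x_i)$. Put $\lambda=8\epsilon$ and
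\[
P_\theta(x_i,f^\pm(i))=\frac{1\pm\lambda\theta_i}{2N},
\]
and choose $\theta$ uniformly. Then $V_{P_\theta}(h_\theta)=(1+\lambda)/2$.

Fix a clustering $g$. A matching can assign the labels $1,\dots,t$ to the clusters of $g$ on these points in at most $(N+1)^t$ ways. Once this is done, each remaining point $x_i$ collects at most its weight on the value $0$. Hence there is a set $\Sigma\subseteq\{-1,0,1\}^N$ of size at most $(N+1)^t$, depending only on $g$, such that
\[
V_{P_\theta}(g)\le\frac12+\frac{\lambda}{2N}\max_{v\in\Sigma}\langle v,\theta\rangle .
\]
Excess error at most $\epsilon$ forces this maximum to exceed $N/2$. By Hoeffding's inequality and the assumption on $D$, that has probability at most $(N+1)^te^{-N/8}\le e^{-N/16}$. By Lemmas~\ref{lem:fano} and~\ref{lem:coins}(i), a learner succeeds with probability at most $16(m\lambda^2+\log2)/N$. So $m\ge cN/\epsilon^2$ is necessary.
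\end{proof}

\subsubsection{The Clusters That Change}

\begin{proposition}\label{prop:t}
Let $h,h'\in\HH$, $W_0$ and $n$ be as in Lemma~\ref{lem:forest}(ii). If $L\ge2$ is even, $n\ge CL^2$ and $\epsilon\le c/L$, then
\[
m_\HH(\epsilon,1/10)\ge\frac{c\,n^{1-2/(L+1)}}{L^4\epsilon^2}.
\]
\end{proposition}

\begin{proof}
Take $\pi_0,\pi_1,a,\gamma$ from Lemma~\ref{lem:priors}, and let $\lambda=20\epsilon/\gamma\le1/2$. For each cluster $A\in h$ that meets $W_0$, choose an \emph{anchor} in $A\cap W_0$ and give it weight $1$ on a label $y_A$. Let $x_1,\dots,x_n$ be the other points of $W_0$. Give $x_i$ weight $1+\lambda a$ on $y_{h(x_i)}$, and weights $1\pm\lambda\theta_i$ on two labels private to $x_i$. The total weight $Z$ does not depend on $\theta$, and $3n\le Z<5n$. The targets $P_\theta=w/Z$ have $n$ coins with mass at most $1/n$ and bias $\lambda$.

For a clustering $g$, let $J(g)$ be the set of $i$ such that $x_i$ is a singleton of $g|_{W_0}$. We claim that
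\begin{equation}\label{eq:allow}
V_w(g)\le|W_0|+\lambda an+\lambda\sum_{i\in J(g)}(|\theta_i|-a).
\end{equation}
The right side is a sum of allowances: $1$ for an anchor, $1+\lambda|\theta_i|$ for $x_i$ with $i\in J(g)$, and $1+\lambda a$ for any other $x_i$. A point exceeds its allowance by at most $\lambda$, and it can do so in only two ways.
\begin{itemize}
\item A singleton $x_i$ receives $y_{h(x_i)}$. Then its anchor collects nothing, and we charge the anchor.
\item A non-singleton $x_i$ receives one of its private labels. Then another point of its cluster in $W_0$ collects nothing, and we charge that point.
\end{itemize}
Each point is charged at most once in each way, and a charged point falls short of its allowance by at least $1\ge2\lambda$. This proves \eqref{eq:allow}. Equality holds for $h$, where $J(h)$ is empty, and for $h'$, where $J(h')=\{1,\dots,n\}$.

Let $\psi(g)=1$ if $|J(g)|\ge n/2$, and $\psi(g)=0$ otherwise. Let $\theta\sim\pi_b^n$, and fix $g$ with $\psi(g)\ne b$. Compare $g$ with $h$ if $b=0$, and with $h'$ if $b=1$. By \eqref{eq:allow}, the difference in value is at least $\lambda$ times a sum of between $n/2$ and $n$ independent terms. Each term has mean $\gamma$ and lies in an interval of length one. Except with probability $e^{-\gamma^2n/8}$, the excess error of $g$ is therefore at least $\lambda\gamma n/(4Z)>\epsilon$.

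Now let $m$ be below the stated bound. By Lemma~\ref{lem:coins}(ii), the two laws of the sample are within total variation distance $0.1$. So for some $b$, the learner's output satisfies $\psi(g)\ne b$ with probability at least $0.45$ under $\pi_b^n$. By Lemmas~\ref{lem:fano} and~\ref{lem:coins}(i), the probability that $\psi(g)\ne b$ and the learner nevertheless succeeds is at most
\[
\frac{8(m\lambda^2+\log2)}{\gamma^2n}\le0.1 .
\]
The learner fails with probability at least $0.35$.
\end{proof}

\subsubsection{The Clusters That Do Not Change}

It remains to treat the case in which $\min\{k,t/\epsilon\}$ is much larger than $t$. We will make $h'$ better than $h$ provided that it can use certain labels. Each of these labels is also wanted by the first of a long chain of shared clusters, and taking it displaces the whole chain. The cost of this displacement is a sum of many tiny terms, and the sample will not reveal whether that sum is positive.

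\begin{proposition}\label{prop:chain}
Let $t$ be finite, and let $K=\min\{k,t/\epsilon\}$. If $K\ge Ct\log^3K$, then $m_\HH(\epsilon,1/10)\ge cK/(\epsilon^2\log^2K)$.
\end{proposition}

\begin{proof}
Take $\pi_0,\pi_1,a,\gamma$ from Lemma~\ref{lem:priors} with $L=2\lceil\log K\rceil$, and set
\[
\rho=10^{-4},\qquad \ell=\left\lfloor\frac{10^{-7}K}{t}\right\rfloor,\qquad \Lambda=\frac{10^{-5}}{\epsilon\ell},\qquad \kappa=\frac{88}{\gamma\ell}.
\]
Then $\Lambda\ge100$. By assumption, $\ell$ is at least a large constant times $\log^3K$. In particular, $\kappa\le1$.

Choose $h,h'\in\HH$ that attain the diameter $t$, and take $W_0\subseteq W$ and $n$ from Lemma~\ref{lem:forest}. Some member of $\HH$ has at least $K$ clusters, so $|h\cap h'|\ge K-2t\ge3t\ell$. Choose $3\ell|W_0|$ \emph{spare points}, in distinct clusters of $h\cap h'$. The target will be supported on $W$ and the spare points.

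\medskip\noindent\emph{Step 1: the use of extremality.}
For $g\in\HH$, let $e(g)$ be the number of spare points that share their $g$-cluster with another point of the support. Each of them lies in a different cluster of $h\setminus g$, so $e(g)\le t$. Moreover, for $J\subseteq W$,
\begin{equation}\label{eq:rigid}
g|_{W\setminus J}=h'|_{W\setminus J}\quad\Longrightarrow\quad e(g)\le4|J|.
\end{equation}
Indeed, deleting one point changes a partition by at most two elements in symmetric difference. By Lemma~\ref{lem:forest}(i), the restrictions of $g$ and $h$ to $W\setminus J$ then differ in at least $t-4|J|$ clusters. So at least that many clusters of $g\sd h$ meet $W$. A further $e(g)$ clusters of $h\setminus g$ miss $W$. Since $|g\sd h|\le t$, we get \eqref{eq:rigid}.

\medskip\noindent\emph{Step 2: the target.}
Introduce distinct labels $y_A$ for $A\in h$ and $y'_B$ for $B\in h'$. A point $x\in W\setminus W_0$ has weight $1$ on $y'_{h'(x)}$. A point $x\in W_0$ has weight $88$ on $y'_{h'(x)}$ and weight $44$ on $y_{h(x)}$.

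To each $x\in W_0$ we attach a \emph{chain} of $\ell$ links. Its \emph{head} is the label $z_0=y'_{h'(x)}$. Different chains have different heads, because $h'$ separates $W_0$. Link $i$ has three new labels $u_i,v_i,z_i$, its own coordinate $\theta_i$, and three spare points with the following weights:
\[
\begin{array}{l|cccc}
 & z_{i-1} & u_i & v_i & z_i\\ \hline
\text{chooser} & \Lambda+\kappa a & \Lambda+\kappa\theta_i & \Lambda-\kappa\theta_i & 0\\
\text{first guard} & 0 & \Lambda & 0 & \Lambda\\
\text{second guard} & 0 & 0 & \Lambda & \Lambda
\end{array}
\]
We suppress the index of the chain. The total weight $Z$ does not depend on $\theta$, and
\[
\tfrac{7}{22}\Lambda\ell t\le Z<10\Lambda\ell t=\rho t/\epsilon .
\]
Let $P_\theta=w/Z$. An output $g$ with excess error at most $\epsilon$ satisfies
\begin{equation}\label{eq:good}
V_w(g)\ge\max\{V_w(h),V_w(h')\}-\rho t .
\end{equation}

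There are at most $K$ coins. Their mass is $2\Lambda/Z\le C/K$, and their bias is $\kappa/\Lambda\le C\epsilon\log K$. Let the coordinates of $\theta$ be independent, all with law $\pi_0$ or all with law $\pi_1$. By Lemma~\ref{lem:coins}(ii), if $m\le cK/(\epsilon^2\log^2K)$, then the two laws of the sample are within total variation distance $0.1$.

\medskip\noindent\emph{Step 3: the cost of displacing a chain.}
In the \emph{right} position of a link, the chooser takes the better of $u_i$ and $v_i$, the displaced guard takes $z_i$, and the other guard takes the remaining one of $u_i$ and $v_i$. This collects $3\Lambda+\kappa|\theta_i|$. Let $T$ be the sum of these values over all links of all chains.

In the \emph{left} position, the chooser takes $z_{i-1}$ and the guards take $u_i$ and $v_i$. Relative to the right position, this gains
\[
\xi_i=\kappa(a-|\theta_i|).
\]
The mean of $\xi_i$ is $88/\ell$ under $\pi_0$, and $-88/\ell$ under $\pi_1$.

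Call $\theta$ \emph{typical} if, in every chain, every sum of consecutive $\xi_i$ is within $\rho$ of its mean. By Hoeffding's inequality, under either prior this fails with probability at most
\[
2t\ell^2\exp\big(-2\rho^2\gamma^2\ell/88^2\big)\le0.01 .
\]
From now on, assume that $\theta$ is typical.

\medskip\noindent\emph{Step 4: an upper bound on the value of any member of $\HH$.}
Define nonnegative prices by
\[
p(z_j)=\max_{j\le i\le\ell}(\xi_{j+1}+\dots+\xi_i),\qquad p(u_i)=p(v_i)=p(z_i).
\]
An empty sum is zero, and labels outside the chains have price zero. Note that $p(z_{i-1})\ge p(z_i)+\xi_i$. Let $p_{\max}$ be the largest price. Under $\pi_1$ we have $p_{\max}\le\rho$. Under $\pi_0$ we have $p_{\max}\le88+\rho$, and every head has price at least $88-\rho$.

In link $i$, put $\beta(x)=\Lambda-p(z_i)$ for each guard, and $\beta(x)=\Lambda+\kappa|\theta_i|-p(z_i)$ for the chooser. These numbers are nonnegative. The table shows that $w(x,y)\le\beta(x)+p(y)$ for every spare point $x$ and every label $y$. Also, the sum of all the $\beta(x)$ and of all prices other than those of the heads is exactly $T$.

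Let $\sigma$ be an optimal matching for $g\in\HH$. Each label is used at most once, so
\[
V_w(g)\le\sum_yp(y)+\sum_A\big(w(A,\sigma(A))-p(\sigma(A))\big).
\]
If $A$ meets the support only in one spare point $x$, its term is at most $\beta(x)$. Every other spare point $x$ collects at most $\beta(x)+p_{\max}$. Consequently,
\begin{equation}\label{eq:dual}
V_w(g)\le T+p_{\max}\big(|W_0|+e(g)\big)+\sum_A\big(w(A\cap W,\sigma(A))-p(\sigma(A))\big)_+ .
\end{equation}

\medskip\noindent\emph{Step 5: a successful learner distinguishes the priors.}
Call $g$ \emph{close} if $g|_{W\setminus J}=h'|_{W\setminus J}$ for some $J\subseteq W$ with $|J|\le3\rho t$. This property does not depend on $\theta$.

Under $\pi_1$, every $g\in\HH$ that satisfies \eqref{eq:good} is close. To see this, put all links in the right position, which leaves the heads free. This gives
\[
V_w(h')\ge T+\sum_{x\in W}w(x,y'_{h'(x)}).
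\]
Let $J$ consist of the points $x\in W$ that do not receive $y'_{h'(x)}$ under $\sigma$. Each of them collects at least $1$ less than its weight on that label. By \eqref{eq:dual} and $e(g)\le t$, we get $V_w(g)\le V_w(h')+2\rho t-|J|$. So \eqref{eq:good} implies $|J|\le3\rho t$. Two points of $W\setminus J$ share a $g$-cluster exactly when they receive the same label, that is, when they share an $h'$-cluster. Thus $g$ is close.

Under $\pi_0$, no close $g\in\HH$ satisfies \eqref{eq:good}. Put all links in the left position, and match the clusters of $h$ that meet $W_0$ to their labels $y_A$. This gives
\[
V_w(h)\ge T+(88-\rho)|W_0|+44|W_0| .
\]
Let $g$ be close, with exceptional set $J$, and consider the last sum in \eqref{eq:dual}. The points of $J$ contribute at most $88$ each, and those of $W\setminus W_0$ at most $1$ each. The points of $W_0\setminus J$ lie in distinct clusters of $g$. After the price is subtracted, such a point $x$ contributes at most $\rho$, unless it receives $y_{h(x)}$ and contributes $44$. There are only $|W_0|-n$ labels of the latter kind. The sum is therefore at most
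\[
88|J|+t+44(|W_0|-n).
\]
Using \eqref{eq:rigid}, $n\ge t/22$ and $|J|\le3\rho t$, we obtain
\[
V_w(h)-V_w(g)\ge44n-t-2\rho t-(440+4\rho)|J|\ge0.8\,t>\rho t .
\]

Suppose that a learner succeeds with probability $0.9$ on every target. Its output is then close with probability at least $0.89$ under $\pi_1$, and with probability at most $0.11$ under $\pi_0$. By Step 2, this requires $m>cK/(\epsilon^2\log^2K)$.
\end{proof}

\subsection{Sample Complexity of Every Class}

We can now state and prove the main result.

\begin{theorem}[Characterization of Sample Complexity]\label{thm:main}
A class $\HH$ is learnable if and only if $d$ and $t$ are finite. In that case, let $\Gamma=d+\min\{k,t/\epsilon\}$. For all $\epsilon\le c/\log t$ and $\delta\le1/10$,
\[
c\,\frac{\Gamma/\log^7\Gamma+\log(1/\delta)}{\epsilon^2}\ \le\ m_\HH(\epsilon,\delta)\ \le\ C\,\frac{\Gamma\log\Gamma+\log(1/\delta)}{\epsilon^2}.
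\]
The upper bound holds for all $\epsilon,\delta\in(0,1)$, and every ERM learner attains it.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. If $t$ is infinite, Lemma~\ref{lem:forest} provides arbitrarily large $n$. Proposition~\ref{prop:t} with $L=2$ then gives $m_\HH(c,1/10)\ge cn^{1/3}$ for arbitrarily large $n$, so $\HH$ is not learnable. If $t$ is finite and $d$ is infinite, Proposition~\ref{prop:d} gives the same conclusion.

Now let $d$ and $t$ be finite. Write $m=m_\HH(\epsilon,\delta)$ and $K=\min\{k,t/\epsilon\}$. For large $t$, Proposition~\ref{prop:t} with $L=2\lceil\log t\rceil$ gives $m\epsilon^2\ge ct/\log^4t$. For bounded $t$, the same bound follows from \eqref{eq:delta}. Since $t\le2\Gamma$,
\begin{equation}\label{eq:tbound}
m\epsilon^2\ge ct/\log^4\Gamma .
\end{equation}
If $K\ge Ct\log^3K$ we apply Proposition~\ref{prop:chain}, and otherwise we apply \eqref{eq:tbound}. In both cases $m\epsilon^2\ge cK/\log^7\Gamma$. Similarly, either Proposition~\ref{prop:d} or \eqref{eq:tbound} gives $m\epsilon^2\ge cd/\log^6\Gamma$. Averaging these two bounds with \eqref{eq:delta} completes the proof.
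\end{proof}

\begin{corollary}[Trichotomy]
For every class $\HH$, exactly one of the following holds, where the rates refer to $\epsilon\to0$.
\begin{enumerate}
\item Both $d$ and $k$ are finite, and $m_\HH(\epsilon,1/10)=\Theta(\epsilon^{-2})$.
\item Both $d$ and $t$ are finite, $k$ is infinite, and $m_\HH(\epsilon,1/10)=\widetilde\Theta(\epsilon^{-3})$.
\item At least one of $d$ and $t$ is infinite, and $\HH$ is not learnable.
\end{enumerate}
\end{corollary}

The cubic rate also appears on finite domains. There, the term $t/\epsilon^3$ is present throughout the range $t/k\le\epsilon\le c/\log t$.

Theorem~\ref{thm:main} does not depend on how the clusterings are produced. It therefore covers the selection of a general distance function, with any clustering algorithm and without a uniqueness assumption. If just two of the candidates induce $k$-clusterings with no common cluster, then $\widetilde\Omega(k/\epsilon^2)$ examples are necessary for $\epsilon\le c/\log k$. For linear mappings, a standard count makes the upper bound explicit.

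\begin{corollary}
Let $X\subset\mathbb R^p$. Suppose that each member of $\HH$ applies a linear mapping, into a Euclidean space of any dimension, and assigns each point to the nearest of $k$ centers, with ties broken by index. Then ERM learns $\HH$ from $\widetilde O((kp+\log(1/\delta))/\epsilon^2)$ examples.
\end{corollary}

\begin{proof}
The nearest center is the maximizer of $k$ affine functions of $x$, which have $r=k(p+1)$ coefficients in total. The partition of $2d$ points is determined by the signs of at most $dk^2$ linear forms in these coefficients. If $d\ge r$, counting the faces of this hyperplane arrangement gives $2^d\le(Cdk^2/r)^r$. Hence $d=O(kp\log k)$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\subsection{Uniform Convergence and Realizable Learning}

We say that $\HH$ has \emph{uniform convergence} if, for all $\epsilon$ and $\delta$, some sample size guarantees $\sup_{h\in\HH}|\err_S(h)-\err_P(h)|\le\epsilon$ with probability at least $1-\delta$, for every target $P$.

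\begin{theorem}\label{thm:three}
A class $\HH$
\begin{enumerate}
\item[(a)] has uniform convergence if and only if $d$ and $k$ are finite;
\item[(b)] is agnostically learnable if and only if $d$ and $t$ are finite;
\item[(c)] is realizably learnable if and only if $d$ and $s$ are finite.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is contained in Theorem~\ref{thm:main}.

In (a), sufficiency is Lemma~\ref{lem:uc}. Uniform convergence implies learnability, and so it implies that $d$ is finite. Suppose that $k$ is infinite. Take $n\gg m^2$ equally likely points in distinct clusters of some $h\in\HH$, and give each point two equally likely private labels. Then $\err_P(h)=1/2$, whereas $\err_S(h)=0$ unless a point is drawn twice. So uniform convergence fails.

\emph{Sufficiency in (c).} Let $h^*\in\HH$ have error zero, and let $g\in\HH$ agree with $h^*$ on the sample. Form the bipartite graph whose sides are $g$ and $h^*$ and whose edges are the nonempty intersections. We call the edges \emph{cells}. This graph has at most $2s$ vertex-disjoint paths of two edges. Otherwise, more than $s$ of them would be centered on the same side, and one point from each of their cells would contradict the definition of $s$.

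Let $U$ be the vertex set of a maximal family of such paths. Then $|U|\le6s$, and the cells that avoid $U$ form a matching. The cells that contain sample points also form a matching, because $g$ agrees with $h^*$ on the sample. Let $M$ consist of the at most $6s$ sampled cells that touch $U$, and let $U'$ be $U$ together with their endpoints. The cells of $M$ and the cells that avoid $U'$ form a matching that includes every sampled cell. Thus $\err_P(g)$ is at most the mass of
\[
\Big(\bigcup U'\Big)\setminus\Big(\bigcup M\Big),
\]
and this set contains no sample point.

With $h^*$ fixed, sets of this form have at most $(n^2+1)^d(2n+1)^{12s}(n+1)^{6s}$ traces on $n$ points. Their VC-dimension is therefore $v=O((d+s)\log(d+s))$. By the $\epsilon$-net theorem \citep{blumer1989}, a sample of size $C(v\log(2/\epsilon)+\log(1/\delta))/\epsilon$ meets every such set of mass above $\epsilon$, with probability at least $1-\delta$. So ERM succeeds.

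\emph{Necessity in (c).} We use the following observation. If $g$ and the target clustering disagree about whether two points are together, then every matching mislabels at least one of the two.

Suppose that $D$ pairs are shattered. Sample a random endpoint of a random pair, and choose the target uniformly from $2^D$ clusterings that realize all the patterns. A clustering with error at most $1/8$ disagrees with the target on at most $D/4$ pairs. For a fixed clustering, this has probability at most $e^{-D/8}$. The sampled points are independent of the target, and their partition carries at most $m\log m$ nats. By Lemma~\ref{lem:fano}, the success probability tends to zero as $D\to\infty$ with $m$ fixed.

Finally, suppose that $h$ partitions $2r$ points into pairs and that $h'$ separates them. Sample these points uniformly. The targets $h$ and $h'$ give the learner the same input unless both points of some pair are drawn, which has probability at most $m^2/(4r)$. Every output has error at least $1/4$ for one of the two targets. So no fixed $m$ suffices as $r\to\infty$.
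\end{proof}

Classes of two clusterings already separate these properties. Let $h_0$ be the partition of $\mathbb N$ into singletons, and let $\HH=\{h_0,h_1\}$.
\begin{center}
\begin{tabular}{l|ccc}
$h_1$ & uniform convergence & agnostic & realizable\\ \hline
merges two points & no & $\widetilde\Theta(\epsilon^{-3})$ & yes\\
merges all points & no & no & yes\\
merges all points in pairs & no & no & no
\end{tabular}
\end{center}

\section{CONCLUSIONS AND OPEN PROBLEMS}
\label{sec:conc}

The cost of learning from a clustered sample has three sources. One is the combinatorial richness of the class, as in classification. The second is the number of clusters that the learner's choice can change. The third is the number of other clusters, which counts until there are about $1/\epsilon$ of them for each cluster that changes. Together they determine the sample complexity of every class up to logarithmic factors, and empirical risk minimization attains it.

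Several questions remain. We have not optimized the logarithmic factors, and our matching lower bound assumes $\epsilon\le c/\log t$. In the realizable case, we have characterized learnability but have not found the optimal sample size for each class.

Our bounds are distribution-free, and a particular data set with uniform weights can be easier. In that setting, the covering argument of \citet{ashtiani2015} can give smaller bounds for stable representations. A characterization for each fixed distribution is open.

Finally, all our lower bounds except Proposition~\ref{prop:chain} allow the learner to output an arbitrary partition. The learnable classes are therefore the same for such learners. Proposition~\ref{prop:chain} uses the requirement that the output belong to the class. We do not know the optimal rate without this requirement, when $t$ is finite and $k$ is infinite.

\section{APPENDIX}

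\begin{proof}[Proof of Lemma~\ref{lem:coins}]
Let $P_0$ be the target with $\theta=0$. Since $nq\le1$,
\[
\mathrm{KL}(P_\theta\|P_0)\le\chi^2(P_\theta\|P_0)=q\lambda^2\sum_i\theta_i^2\le\lambda^2 .
\]
Also $I(\theta;S)\le\sup_\theta\mathrm{KL}(P_\theta^m\|P_0^m)$, which gives (i).

For (ii), change the prior of one coordinate $\theta_i$ at a time. Condition on the other coordinates, on the positions of the draws that fall in the $i$-th pair of atoms, and on all the other draws. The law of this information does not depend on $\theta_i$. What remains is a sequence of signs $\zeta_1,\dots,\zeta_N$, where $N$ is binomial with parameters $m$ and $q$. Under $\pi_b$, its density with respect to uniform signs is
\[
\mathbb E_{\pi_b}\prod_{j=1}^N(1+\lambda\theta_i\zeta_j)=\sum_{J\subseteq\{1,\dots,N\}}\lambda^{|J|}\,\mathbb E_{\pi_b}\big[\theta_i^{|J|}\big]\prod_{j\in J}\zeta_j .
\]
The terms with $|J|\le L$ are the same for $b=0$ and $b=1$, and the products of signs are orthonormal. The conditional total variation distance is at most half the $L_2$ distance between the densities, and hence at most $\big(\sum_{j>L}\binom Nj\lambda^{2j}\big)^{1/2}$.

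Now $\mathbb E\binom Nj=\binom mjq^j\le(mq)^j/j!$. By Jensen's inequality, the unconditional distance is at most
\[
\Big(\sum_{j>L}\frac{(mq\lambda^2)^j}{j!}\Big)^{1/2}\le(mq\lambda^2)^{(L+1)/2}.
\]
Summing over the $n$ coordinates proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forest}]
Form the bipartite graph on $h\sd h'$ in which two clusters are adjacent if they intersect. Each vertex is the union of its intersections with its neighbors. So no vertex is isolated, and a component with two vertices would be a shared cluster. Every component therefore has at least three vertices.

Let $F$ be a spanning forest with the same components. Form $W$ by choosing one point of $A\cap B$ for each edge $AB$ of $F$. Then $|W|\le t$, and $W$ misses the shared clusters. The trace of a vertex on $W$ corresponds to its set of incident edges in $F$. These sets are nonempty. They are also pairwise distinct, since no component is a single edge. This proves (i).

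For (ii), define the \emph{surplus} of a family of vertex-disjoint stars to be the number of edges minus the number of stars. Take a maximal family of $r$ vertex-disjoint two-edge paths in $F$, and let $U$ be its set of $3r$ vertices. This is a family of stars with surplus $r$.

Each component of $F-U$ has at most two vertices, and so it has an edge to $U$. Choose one such edge for each component. These edges form vertex-disjoint stars centered in $U$, with surplus at least $(t-3r)/2-3r$. One of the two families thus has surplus at least
\[
\max\{r,(t-9r)/2\}\ge t/11 .
\]
At least half of this surplus comes from stars centered on one side, which we call $h$. Keep those of them that have at least two edges. Let $n\ge t/22$ be their surplus, and let $W_0$ consist of the points chosen for their edges. The leaves are distinct clusters of $h'$, so $h'$ separates $W_0$. The clusters of $h|_{W_0}$ correspond to the stars, of which there are $|W_0|-n$. This proves (ii).

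If $h\sd h'$ is infinite, the graph contains arbitrarily large finite forests whose components all have at least three vertices. The argument for (ii) applies to each of them.
\end{proof}

\end{document}
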